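# Delivery Through the Long Tail

Claude

*Autonomous unpublished manuscript*

### Exact limits of model validation from sparse passive data

**Abstract.** Passively collected interaction data is sparse, heavy-tailed and biased in unknown ways. Nickel (2024) argued that such data can validate a model only inside a dense core of the sample graph. We determine what it reveals about the risk on the entire system when the loss is bounded. We construct a confidence interval that is valid for every world and every time-independent sampler with a known floor on its rates. If popularity has tail index between one and two and is independent of the other traits, this interval is asymptotically as short as if the hidden traits of all users and items were known. For noise-free worlds of any rank it shrinks to a point, at every positive average degree. If popularity has finite variance and the average degree is small, the exact limit is given instead by colour refinement. Both limits are optimal over all valid procedures. Validation therefore needs no core, and heavy tails can be what makes it possible.

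## 1 Introduction

Recommender systems and knowledge bases are evaluated on data that a social system happened to produce. Popular items are over-represented, people report what they like, and most entities barely appear. The quantity of interest is nevertheless the risk over all users and items.

Nickel (2024) asked whether this risk can be known. He also required *ontological parsimony*: a validation method should not rest on assumptions about the world that would themselves need validating. His answer was negative. A rank-$k$ world is underdetermined outside the $k$-core of the sample graph, and under a power law that core omits most of the system.

However, a risk is an average, and an average may be determined when almost none of its terms are. This leads to the following question.

> **Research Question 1.** Assume nothing about the world, and only a floor on the sampling rates. Which values of the risk can a sample of bounded average degree rule out?

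Our main contributions are as follows.

> **Theorem 1 (Informal).** One confidence interval is valid for all such systems and asymptotically optimal in two regimes. If popularity has tail index in $(1,2)$ and is independent of the other traits, it matches a validator who observes every hidden trait. If popularity has finite variance and the sample is sparse, it matches a validator who observes the traits that colour refinement distinguishes.
>
> **Corollary 1 (Informal).** In the first regime, every model can be validated to any accuracy in every noise-free latent-trait world. This holds even if 99% of the users have no record, and even if selection depends on the outcome.

Sections 2 and 3 define the setting, and Section 4 gives the results with proof sketches. Sections 5 and 6 cover related work and implications. Complete proofs are in the appendices.

## 2 Passive data and populations in social systems

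Fix a finite label set $\mathcal Y$, a loss $\ell:\mathcal Y^2\to[0,1]$, a floor $\kappa\in(0,1]$ and an exposure $t>0$. All four are known to the validator.

**Definition 1 (System and data).** A *system* with $n$ users and $n$ items consists of a world $f\in\mathcal Y^{n\times n}$ and rates $s_{ij}$. It is *admissible* if
$$s_{ij}\ge\kappa\quad\text{for all }i,j,\qquad n^{-2}\sum_{i,j}s_{ij}\le2 .$$
Independently for each pair, the data contains $\mathrm{Poisson}(ts_{ij}/n)$ copies of the *record* $(i,j,f_{ij})$. The validator sees the records, public attributes $z_i,z'_j\in[0,1]$, and a model $h\in\mathcal Y^{n\times n}$. The *risk* is
$$L=n^{-2}\sum_{i,j}\ell(h_{ij},f_{ij}).$$

Taking $s=n^2\mathsf S$ gives $\mathrm{Poisson}(tn)$ independent draws from any sampling distribution $\mathsf S\ge\kappa/n^2$. The average degree is then $t$. Splitting the records at random yields independent *batches* whose exposures sum to $t$. In particular, $h$ may have been trained on a separate batch.

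We require validity for all admissible systems. To say how short a valid interval can be, we evaluate it on systems drawn from a population.

**Definition 2 (Population).** Users and items have independent hidden traits $x_i$ and $x'_j$, drawn from standard Borel probability spaces $(\Omega,\Sigma)$ and $(\Omega',\Sigma')$. Attributes are functions of the traits, and $h_{ij}=h(z_i,z'_j)$ for a measurable $h$. Given the traits, independently over pairs, $f_{ij}=y$ with probability $\pi_y(x_i,x'_j)$. In that case $s_{ij}=\sigma_y(x_i,x'_j)$, where
$$\sigma_y(x,x')=a(x)\,b(x')\,W_y(x,x')\ge\kappa,\qquad \Lambda^{-1}\le W_y\le\Lambda .$$
The *popularities* $a,b>0$ are integrable. We write $A_y=\pi_y\sigma_y$ and $A=\sum_yA_y$, and normalize $\mathbb EA=1$. The population is *noise-free* if $f_{ij}=F(x_i,x'_j)$ for a measurable $F$.

The factor $W_y$ describes homophily and outcome-dependent selection. The function $F$ may, for instance, round a score of any rank to a rating. None of $a,b,W,\pi,\Lambda$ is known to the validator. We write *whp* for "with probability tending to one as $n\to\infty$". A drawn system is admissible whp.

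**Definition 3 (Tails).** A population has *finite variance* if $\mathbb Ea^2$ and $\mathbb Eb^2$ are finite. It is *scale-free* if the following holds on at least one side, say for items. The trait is a pair $x'=(x'_0,b)$ of independent components, $\pi$ and $W$ do not depend on $b$, and
$$\limsup_{B\to\infty}\frac{B^2\,\mathbb P(b>B)}{\log B}=\infty .$$

The tail condition holds for every regularly varying law with tail index $1<\alpha<2$.

## 3 Test validity

**Definition 4 (Valid procedure).** A procedure that outputs an interval $J$ is *valid* if $\mathbb P(L\in J)\to1$, uniformly over admissible systems, attributes and models.

Under any prior on admissible systems, Markov's inequality shows that the posterior probability of $L\in J$ then tends to one in probability. A short valid interval thus gives test validity in Nickel's sense, with the posterior as the distribution over possible worlds.

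Next, we describe which traits leave a trace in sparse data. Write $(A_yg')(x)=\mathbb E_{x'}[A_y(x,x')g'(x')]$, and define $A_y^*g$ symmetrically. All $\sigma$-algebras are taken modulo null sets.

**Definition 5 (Colour refinement).** A pair $\mathcal D\subseteq\Sigma$, $\mathcal D'\subseteq\Sigma'$ is *stable* if the attributes are measurable for it, every $A_y$ maps bounded $\mathcal D'$-measurable functions to $\mathcal D$-measurable ones, and every $A_y^*$ does the reverse. The *colour refinement* $(\mathcal C,\mathcal C')$ is the intersection of all stable pairs.

Informally, two users have the same colour if they have the same attribute and the same expected number of records of each label with items of each colour. Testing against products $g(x)g'(x')$ shows that every stable pair satisfies
$$\mathbb E[A_y\mid\mathcal D\otimes\Sigma']=\mathbb E[A_y\mid\Sigma\otimes\mathcal D']=\mathbb E[A_y\mid\mathcal D\otimes\mathcal D'].\tag{1}$$

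The floor limits how common a rarely recorded label can be, since $\kappa\pi_y\le A_y$. This suggests the following interval.

**Definition 6 (Identified interval).** For a stable pair, $I(\mathcal D,\mathcal D')$ is the set of values $\mathbb E\sum_y\ell(h,y)q_y$, where $q(x,x')$ ranges over probability vectors with
$$\kappa q_y\le\mathbb E[A_y\mid\mathcal D\otimes\mathcal D'].$$
We put $I_{\rm ref}=I(\mathcal C,\mathcal C')$ and $I_{\rm full}=I(\Sigma,\Sigma')$.

Taking conditional expectations of $q$ shows that finer pairs give smaller intervals. The interval $I_{\rm full}$ contains the limiting risk. For a noise-free population it is a single point.

## 4 Test validity under sparse passive data collection

The procedure stratifies users and items by quantities that it cannot observe for any individual, and estimates only the totals of each stratum. Put
$$d_i=\frac1n\sum_js_{ij},\qquad (P_yv)_i=\frac1{nd_i}\sum_js_{ij}\mathbf 1\{f_{ij}=y\}\,v_j ,$$
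and define $d'_j$ and $P'_y$ symmetrically.

**Landmarks.** Set aside two batches of exposure $t/4$. In each, every user who has records picks one of them uniformly. Fix a label $y$. For a set $H$ of items, let $\xi^m_i(H)$ indicate that user $i$'s pick in batch $m$ has label $y$ and an item in $H$. Put
$$\widehat D(H,H')=\frac1n\sum_i\prod_{m=1}^2\big(\xi_i^m(H)-\xi_i^m(H')\big).$$
For each $y$, rational $\eta\in(0,1)$ and $K\in\mathbb N$, choose sets $H_1,\dots,H_K$ of size at most $\eta n$ that minimize
$$\max_{|H|\le\eta n}\ \min_{k\le K}\widehat D(H,H_k).$$
These are the item *landmarks*. User landmarks are defined symmetrically.

**Features.** A *feature* is an expression for a vector indexed by users or by items. It is built from the constant $1$, the attributes, the landmark indicators, and the vectors $e^{-d_i}$ and $e^{-d'_j}$. The permitted operations are rational linear combinations, coordinatewise products and maxima, and the maps $P_y,P'_y$. There are countably many features. Each is bounded by a constant that does not depend on the system.

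**Strata.** Enumerate the user features, clipped to $[0,1]$, as $g^1,g^2,\dots$. For $r\in\{0,1\}^k$ put
$$u^r=\prod_{l\le k}(g^l)^{r_l}(1-g^l)^{1-r_l}.$$
These vectors are nonnegative and sum to one. Define $v^{r'}$ likewise for items. For each $r,r'$ and predicted label $p$, put
$$\mu=\frac1{n^2}\sum_{i,j}u^r_iv^{r'}_j\mathbf 1\{h_{ij}=p\},\qquad 
\nu_y=\frac1{n^2}\sum_{i,j}u^r_iv^{r'}_js_{ij}\mathbf 1\{h_{ij}=p,\ f_{ij}=y\}.$$
Finally, let $U_k=\sum_{r,r',p}G_p(\mu,\nu)$, where
$$G_p(\mu,\nu)=\max\Big\{\sum_y\ell(p,y)q_y:\ \sum_yq_y=\mu,\ \ 0\le\kappa q_y\le\nu_y\Big\}.$$

**Lemma 1 (Estimable risk bounds).** Every admissible system satisfies $L\le U_{k+1}\le U_k$. For each $k$ there are a constant $C_k$ and an estimator $\widehat U_k$ such that, for all admissible systems, attributes and models,
$$\mathbb P\big(|\widehat U_k-U_k|>1/k\big)\le C_k/n .$$

*Proof sketch.* Functions of an expected degree have bounded, almost unbiased estimators at any exposure. This property survives products and the maps $P_y$. Hubs do not spoil concentration, because the random walk on the rates preserves the degree measure. See Appendix A. ∎

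Let $k(n)$ be the largest $k\le n$ with $C_k\le\sqrt n$. Our interval $\widehat I$ has upper endpoint $\widehat U_{k(n)}+1/k(n)$. Its lower endpoint is obtained in the same way from the loss $1-\ell$. If no such $k$ exists, put $\widehat I=[0,1]$. By Lemma 1, $\widehat I$ covers $L$ with probability at least $1-2/\sqrt n$.

The length of $\widehat I$ depends on which traits the features capture. Write $\|w\|_n=n^{-1}\sum_i|w_i|$, and identify a function $g$ on $\Omega$ with the vector $(g(x_i))_i$. Call a bounded $g$ *accessible* if for every $\varepsilon>0$ there is a finite list of features such that, whp, some $u$ in the list has $\|u-g\|_n\le\varepsilon$. Use the same definition on $\Omega'$.

**Lemma 2 (Accessible traits).** The accessible functions are the bounded measurable functions of a stable pair $(\mathcal D,\mathcal D')$. For every $\varepsilon>0$ there is a $k$ with $U_k\le\max I(\mathcal D,\mathcal D')+\varepsilon$ whp.

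*Proof sketch.* By the law of large numbers, $P_y$ acts as $A_y$ divided by the degree. See Appendix B. ∎

**Lemma 3 (Hubs reveal all traits).** In a scale-free population, every $A_y$ is measurable for the $\sigma$-algebra $\mathcal D\otimes\mathcal D'$ of Lemma 2.

*Proof sketch.* Pairs of very popular items co-occur far more often than the number of bits needed to describe a subset of them. Hence $\widehat D$ is uniformly accurate, and some landmark imitates the hubs with any given trait. A user's expected reactions to the landmarks then determine the user's whole profile. See Appendix C. ∎

For the converse, recall that laws $\mathbb P_n$ are *contiguous* to $\widetilde{\mathbb P}_n$ if $\widetilde{\mathbb P}_n(E_n)\to0$ implies $\mathbb P_n(E_n)\to0$. For a population of finite variance put
$$t_0=\big(\Lambda^2\,\mathbb Ea^2\,\mathbb Eb^2\big)^{-1/2}.$$

**Lemma 4 (Indistinguishable worlds).** Let $I=I_{\rm full}$, or let $I=I_{\rm ref}$ if the variance is finite and $t<t_0$. For each endpoint of $I$ there are random systems, admissible whp, whose limiting risk is arbitrarily close to that endpoint and to which the population is contiguous, as seen by the validator.

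*Proof sketch.* Change the label frequencies and compensate in the rates. For $t<t_0$ the sample graph is almost a forest, and by (1) the likelihood of a forest essentially depends only on colours. See Appendix D. ∎

These lemmas give the main result. Write $I^{+\varepsilon}$ for the $\varepsilon$-neighbourhood of $I$.

**Theorem 1 (Exact limits of validation).** The procedure $\widehat I$ is valid. For every population and every $\varepsilon>0$, the following hold whp.

1. $\widehat I\subseteq I_{\rm ref}^{+\varepsilon}$. If the population is scale-free, then $\widehat I\subseteq I_{\rm full}^{+\varepsilon}$.
2. Any given valid procedure $J$ satisfies $J^{+\varepsilon}\supseteq I_{\rm full}$. If the variance is finite and $t<t_0$, then $J^{+\varepsilon}\supseteq I_{\rm ref}$.

The optimal interval therefore converges to $I_{\rm full}$ for scale-free populations at every $t>0$. It converges to $I_{\rm ref}$ for populations of finite variance at every $t<t_0$.

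*Proof.* Lemma 1 gives validity. It also shows that, for each fixed $k$, the upper endpoint is at most $U_k+o(1)$ whp. Part 1 follows from Lemma 2, because $I(\mathcal D,\mathcal D')\subseteq I_{\rm ref}$, and $I(\mathcal D,\mathcal D')=I_{\rm full}$ under Lemma 3. The lower endpoint is treated with the loss $1-\ell$.

For part 2, a valid $J$ covers the risk of the systems in Lemma 4 whp. By contiguity, it also comes within $\varepsilon$ of each endpoint of $I$ under the population. ∎

**Corollary 1 (Validation without a core).** Consider a noise-free population satisfying one of the following conditions.

1. It is scale-free.
2. $F$ and $W$ depend on finitely many user and item types, popularity is independent of type, and the item-type frequencies lie outside a Lebesgue-null set determined by $F$ and $W$.

Then the length of $\widehat I$ tends to zero in probability for every $t>0$. This holds for any models $h\in\mathcal Y^{n\times n}$ that are independent of the records given the system, whether or not they are functions of the attributes.

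The proof is in Appendix E. At least a fraction $1-t-o(1)$ of the users have no record at all. For small $t$, almost the whole system thus lies outside every core.

**Example 1 (The transition at tail index two).** Give users and items independent uniform hidden signs, and let $F$ be their product. Take $W=1$, constant attributes, the model $h\equiv1$ and the 0–1 loss. Let $a,b$ be independent Pareto variables with mean one and tail index $\alpha$, and let $2\kappa\le(1-1/\alpha)^2$. The colours are the popularities, and $\mathbb E[A_{\pm}\mid a,b]=ab/2\ge\kappa$. Hence $I_{\rm ref}=[0,1]$.

- If $\alpha<2$, then $\widehat I$ converges to $\{1/2\}$ for every $t>0$.
- If $\alpha>2$ and $t<\alpha(\alpha-2)/(\alpha-1)^2$, every valid interval asymptotically fills $[0,1]$.

The rates in Definition 1 are fixed in time. The last result shows that this cannot be dropped.

**Proposition 1 (Feedback).** Fix $\beta\in(0,1)$ and any known item popularities $b_j$ with average one. Allow the rate of $(i,j)$ to depend on the past while staying in $[b_j/(1+\beta),\,b_j/(1-\beta)]$. There are two random rank-one worlds, with such samplers, that produce identically distributed records. Their limiting 0–1 risks for $h\equiv1$ differ by $\beta e^{-t}$.

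The proof is also in Appendix E.

## 5 Related work

The question and the parsimony requirement are due to Nickel (2024). His impossibility argument uses unbounded worlds and a limiting uniform distribution over them. We use bounded losses and a floor on the rates, so the formal settings differ. Corollary 1 shows that his core condition does not carry over to ours. Work on matrix completion and rigidity (Keshavan et al., 2008; Király et al., 2015; Peled, 2026) concerns the recovery of individual entries, which we do not need.

Evaluation under unknown propensities is impossible without restrictions (Robins and Ritov, 1997). Existing methods therefore rely on accurate estimates of propensities or outcomes (Schnabel et al., 2016; Ma and Chen, 2019; Abadie et al., 2024; see Jin and Syrgkanis, 2025, for optimality). Such estimates are unavailable at bounded degree.

The closest positive result is the Chebyshev estimator of Ma et al. (2022) for multi-armed bandits with a floor on the propensities. It builds on Good and Toulmin (1956) and Wu and Yang (2019), and Zeng et al. (2024) study the related problem of many discrete covariates. In these works the confounding strata are observed, whereas ours are hidden. The degree step of Lemma 1 is their extrapolation idea. The linear program $G_p$ is of a kind that is standard in sensitivity analysis (Tan, 2006; Dorn and Guo, 2023).

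Colour refinement for kernels is due to Grebík and Rocha (2022). Hladký et al. (2024) relate it to branching processes, and Böker et al. (2023) to message passing through a Stone–Weierstrass argument. Bickel et al. (2011) fit network models from tree counts. The use of two records per user appears in Cao et al. (2023). Contiguity below a degree threshold is familiar from block models (Mossel et al., 2015), where the second moment of popularity also enters the threshold (Gulikers et al., 2018).

To our knowledge, the uniformly valid interval, its exact limits and the transition at tail index two are new.

## 6 Discussion

Sparse passive data can determine the risk of a model without determining the labels on which that risk depends. By chance, a small share of every kind of user is well observed. The floor allows this share to be reweighted to the whole population. The resulting interval is short only if the data itself shows that the strata explain the labels or the rates. No model of the world is assumed, which avoids the circularity that Nickel identified.

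The results also separate three properties of social data. Outcome-dependent selection matters only through variation in the labels that the accessible traits leave unexplained. Heavy tails make more traits accessible, because hubs serve as common reference points. Feedback breaks the link between seen and unseen users and leaves an error that no estimator can remove. For data collection, this favours a small amount of uniform exploration and a sampler that is held fixed during evaluation.

## A Proof of Lemma 1 (Estimable risk bounds)

**The bounds.** In stratum $(r,r',p)$, the vector
$$q_y=n^{-2}\sum_{i,j}u^r_iv^{r'}_j\mathbf 1\{h_{ij}=p,\ f_{ij}=y\}$$
is feasible because $s_{ij}\ge\kappa$. Its objective values sum to $L$, so $L\le U_k$.

Feasible vectors of several strata add up to a feasible vector of their union. Hence $U_k$ is at most the value obtained from any subcollection of the first $k$ features on each side. In particular $U_{k+1}\le U_k$.

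By linear programming duality,
$$G_p(\mu,\nu)=\min_{\theta\in[0,1]}\Big\{\theta\mu+\kappa^{-1}\sum_y\nu_y\,(\ell(p,y)-\theta)_+\Big\}.$$
This formula extends $G_p$ to a Lipschitz, positively homogeneous function of all real arguments. It therefore suffices to estimate each $\mu$ and $\nu_y$ with arbitrarily small bias and variance $O(1/n)$.

**Estimable vectors.** Condition on the landmarks. The remaining exposure $t/2$ is independent of them. Let $u$ be a user vector that depends on the system and is uniformly bounded. Call it *estimable* if, for all $\delta,\varepsilon>0$, there is a constant $C$ with the following property. From a batch of exposure $\delta$ one can compute $X\in[-C,C]^n$ such that, for all admissible systems,
$$\max_i|\mathbb EX_i-u_i|\le\varepsilon,\qquad\sum_{i,l}d_id_l\,|\mathrm{Cov}(X_i,X_l)|\le Cn.\tag{2}$$
The definition for items is symmetric. We show that every feature is estimable. Known vectors trivially are. We use throughout that $d_i\ge\kappa$ and $\sum_id_i\le2n$.

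*Degrees.* Let $\chi$ be continuous on $[0,\infty]$. The functions $e^{-\delta d}Q(d)$, with $Q$ a polynomial, are dense in $C_0[0,\infty)$. Indeed, suppose a finite signed measure annihilates them. Its Laplace transform is analytic in the right half-plane and all its derivatives vanish at $\delta$, so the measure is zero. Density follows from the Hahn–Banach theorem.

Hence there is a finitely supported $\varphi$ with
$$\sup_{d\ge0}\Big|\chi(\infty)+e^{-\delta d}\sum_m\varphi(m)\frac{(\delta d)^m}{m!}-\chi(d)\Big|\le\varepsilon .$$
The record counts $N_i\sim\mathrm{Poisson}(\delta d_i)$ are independent. Put $X_i=\chi(\infty)+\varphi(N_i)$. Finite support gives $\mathrm{Var}X_i\le C/d_i$, so (2) holds for $\chi(d_i)$.

*Algebraic operations.* Estimate two vectors by $X$ and $Y$ from independent batches. Then $X+Y$ estimates their sum and $XY$ their product. For the product, the covariance bound follows from
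$$\mathrm{Cov}(X_iY_i,X_lY_l)=\mathbb E[X_iX_l]\,\mathrm{Cov}(Y_i,Y_l)+\mathbb EY_i\,\mathbb EY_l\,\mathrm{Cov}(X_i,X_l).\tag{3}$$
Uniform limits of estimable vectors are estimable. By the Weierstrass theorem, so are maxima.

*The maps $P_y$.* Let $Y$ estimate an item vector $v$. In a new batch of exposure $\delta$, let $X_i$ be the average of $\mathbf 1\{f_{ij}=y\}Y_j$ over the records of user $i$, or zero if there are none. With $c_i=1-e^{-\delta d_i}$,
$$\mathbb E[X_i\mid Y]=c_i(P_yY)_i .$$
Given $Y$, the $X_i$ are independent, and
$$\mathrm{Var}(X_i\mid Y)\le C\big(\mathbb E[N_i^{-1};N_i\ge1]+\mathbb P(N_i=0)\big)\le C'/d_i .$$
Since $\sum_id_i\cdot s_{ij}/(nd_i)=d'_j$, the law of total covariance gives
$$\sum_{i,l}d_id_l|\mathrm{Cov}(X_i,X_l)|\le2C'n+\sum_{j,m}d'_jd'_m|\mathrm{Cov}(Y_j,Y_m)|=O(n).$$
Also $1/c_i=\chi(d_i)$ for $\chi(d)=(1-e^{-\delta\max(d,\kappa)})^{-1}$. Multiplying $X$ by an independent estimator of this vector shows that $P_yv$ is estimable.

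**Stratum totals.** Let $X$ and $Y$ estimate $u^r$ and $v^{r'}$ from independent batches. With a third batch of exposure $\delta$, put
$$\widehat\mu=\frac1{n^2}\sum_{i,j}X_iY_j\mathbf 1\{h_{ij}=p\},\qquad
\widehat\nu_y=\frac1{\delta n}\sum_{\text{records }(i,j,y)}X_iY_j\mathbf 1\{h_{ij}=p\}.$$
Both have bias $O(\varepsilon)$. Given $X$ and $Y$, the variance of $\widehat\nu_y$ is $O(1/n)$. By the calculation in (3), its conditional mean has variance at most
$$\frac C{n^2}\Big(\sum_{i,l}d_id_l|\mathrm{Cov}(X_i,X_l)|+\sum_{j,m}d'_jd'_m|\mathrm{Cov}(Y_j,Y_m)|\Big)=O(1/n).$$
The same bound holds for $\widehat\mu$, because degrees are at least $\kappa$. Take $\varepsilon$ small in terms of $k$ and set $\widehat U_k=\sum G_p(\widehat\mu,\widehat\nu)$. Chebyshev's inequality completes the proof. ∎

## B Proof of Lemma 2 (Accessible traits)

**Two preliminary bounds.** Let $d(x)=\mathbb E_{x'}A(x,x')$. For bounded $g'$,
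$$\mathbb E\,\Big|\frac1n\sum_js_{ij}\mathbf 1\{f_{ij}=y\}g'(x'_j)-(A_yg')(x_i)\Big|\to0 .\tag{4}$$
Indeed, given $x_i$ the summands are independent, identically distributed and integrable. The conditional error is dominated by $2\|g'\|_\infty d(x_i)$.

It follows that $\|(d_i)_i-d\|_n\to0$ and $\|P_yg'-A_yg'/d\|_n\to0$ in probability. Moreover, for every $M$, uniformly over vectors $w$ with $|w_i|\le C$,
$$\frac1n\sum_id_i|w_i|\le M\|w\|_n+C\,\mathbb E(d-M)_++o_{\mathbb P}(1).\tag{5}$$
So bounded vectors that are small in $\|\cdot\|_n$ remain small after weighting by degree. The same statements hold for items.

**Stability.** By clipping, the features that approximate $g$ may be taken bounded by $\lceil\|g\|_\infty\rceil$. The accessible functions then form an algebra containing the constants. By the law of large numbers, this algebra is closed under bounded almost sure limits. By the monotone class theorem it equals $L^\infty(\mathcal D)$ for a $\sigma$-algebra $\mathcal D$. Define $\mathcal D'$ likewise.

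Both $z$ and $e^{-d}$ are accessible. Suppose $g'$ is accessible and $v$ approximates it. Then
$$\|P_yv-P_yg'\|_n\le\frac1{\kappa n}\sum_jd'_j\,|v_j-g'(x'_j)| ,$$
which is small by (5). Hence $A_yg'/d$ is accessible, and $A_yg'$ is $\mathcal D$-measurable. The other direction is symmetric, so the pair is stable.

**The value.** Choose sets $E_1,E_2,\dots$ generating $\mathcal D$ and $E'_1,E'_2,\dots$ generating $\mathcal D'$. Let $\mathcal F_l$ be generated by $h$ and the first $l$ sets on each side. Write $\mathbf A=(A_y)_y$. Pointwise optimization gives
$$\max I(\mathcal D,\mathcal D')=\mathbb E\,G_h\big(1,\mathbb E[\mathbf A\mid\mathcal D\otimes\mathcal D']\big).$$
By martingale convergence and the Lipschitz property, this is the limit as $l\to\infty$ of
$$\mathbb E\,G_h\big(1,\mathbb E[\mathbf A\mid\mathcal F_l]\big)=\sum_{\text{atoms }R\text{ of }\mathcal F_l}G_{h(R)}\big(\mathbb P(R),\mathbb E[\mathbf A;R]\big).$$

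Fix a large $l$. Approximate the $2l$ indicators by clipped features taken from finite lists. By (5), the totals $\mu,\nu$ of the resulting strata are whp arbitrarily close to the totals computed from the indicators. By the law of large numbers, the latter converge to $\mathbb P(R)$ and $\mathbb E[\mathbf A;R]$. Choose $k$ so that the first $k$ features include all the lists. The subcollection bound of Appendix A gives the claim. ∎

## C Proof of Lemma 3 (Hubs reveal all traits)

Fix a label $y$ and a measurable set $E$ of values of $x'_0$. We first show that $A_y\mathbf 1_E/d$ is accessible. Below, $C$ may depend on the population and on $t$, but not on $B$ or $\varepsilon$.

**Choice of scale.** Put $p_B=\mathbb P(b>B)$ and $\omega=\mathbb E[b;\,b>B]\ge Bp_B$. Choose a rational $\eta\in(p_B,2p_B)$, and put $\tau=\eta\log(e/\eta)$. Along the sequence in Definition 3, eventually $p_B\ge B^{-2}$, and
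$$\frac\tau{\omega^2}\le\frac{2(1+2\log B)}{B^2p_B}\to0 .$$
Fix $B$ with $\tau\le\varepsilon^4\omega^2$. Whp the drawn system has the following two properties.

- The transition probabilities satisfy $s_{ij}/(nd_i)\le\Lambda^2b_j/\sum_mb_m\le Cb_j/n$.
- Every $H$ with $|H|\le\eta n$ satisfies $n^{-1}\sum_{j\in H}b_j\le B\eta+n^{-1}\sum_jb_j\mathbf 1\{b_j>B\}\le4\omega$.

**Uniform accuracy.** Given the system, $\widehat D(H,H')$ has mean
$$D(H,H')=\frac1n\sum_ic_i^2\,(P_y\mathbf 1_H-P_y\mathbf 1_{H'})_i^2,\qquad c_i=1-e^{-td_i/4}\in[1-e^{-t\kappa/4},\,1].$$
Its summands are independent and lie in $[-1,1]$. For sets of size at most $\eta n$, each summand is nonzero with probability at most $C\omega^2$. There are at most $e^{2n\tau}$ pairs of such sets. Bernstein's inequality and a union bound give, whp,
$$\max_{H,H'}|\widehat D(H,H')-D(H,H')|\le C(\omega\sqrt\tau+\tau)\le C\varepsilon^2\omega^2.\tag{6}$$

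**Few landmarks suffice.** Split the matrix $P_y$ according to whether $b_j>M$. The columns with $b_j>M$ contribute at most $Cn^{-1}\sum_jb_j\mathbf 1\{b_j>M\}$ to each coordinate of $P_y\mathbf 1_H$. For large $M$ this is whp less than $\varepsilon\omega$.

The remaining matrix has Frobenius norm at most $CM$. It is therefore within $CM/\sqrt m$, in operator norm, of a matrix of rank $m$ and norm at most $CM$. Take $m$ with $CM/\sqrt m\le\varepsilon\omega$. Then all vectors $P_y\mathbf 1_H$ are covered by $K$ balls of radius $3\varepsilon\omega$ in the normalized Euclidean norm, with $K$ independent of $n$.

From each ball, pick one set of size at most $\eta n$ whose image lies in it, if there is one. Every $H$ with $|H|\le\eta n$ then has $D(H,H')\le36\varepsilon^2\omega^2$ for some picked $H'$. By (6), the landmarks for $(y,\eta,K)$ satisfy
$$\max_{|H|\le\eta n}\ \min_{k\le K}D(H,H_k)\le C\varepsilon^2\omega^2 .$$

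**Conclusion.** Let $H^*$ be the set of items with $b_j>B$ whose remaining trait lies in $E$. Whp $|H^*|\le\eta n$, so some landmark satisfies $\|P_y\mathbf 1_{H_k}-P_y\mathbf 1_{H^*}\|_n\le C\varepsilon\omega$. By (4) and the independence of $b$ and $x'_0$,
$$\Big\|P_y\mathbf 1_{H^*}-\frac\omega{\mathbb Eb}\cdot\frac{A_y\mathbf 1_E}d\Big\|_n\to0 .$$
Multiply the $K$ features $P_y\mathbf 1_{H_k}$ by a rational number close to $\mathbb Eb/\omega$. Whp one of them is within $C\varepsilon$ of $A_y\mathbf 1_E/d$. This function is therefore accessible.

It follows that $A_yg'$ is $\mathcal D$-measurable for every bounded function $g'$ of $x'_0$. A general bounded $g'(x'_0,b)$ has the same image under $A_y$ as $\mathbb E_b[b\,g'(x'_0,b)]/\mathbb Eb$, so the same holds for it. Hence $A_y=\mathbb E[A_y\mid\mathcal D\otimes\Sigma']$, and (1) finishes the proof. ∎

## D Proof of Lemma 4 (Indistinguishable worlds)

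Let $q$ attain the chosen endpoint. It is obtained by filling the labels in order of their loss, so it is measurable for the relevant product $\sigma$-algebra. The alternative systems keep the traits, attributes and model, and use new kernels $\tilde\pi,\tilde\sigma$. Rates of labels with probability zero play no role. In both constructions $\tilde\sigma_y\ge\kappa$ and $\mathbb E\sum_y\tilde\pi_y\tilde\sigma_y=1$, so the systems are admissible whp.

### D.1 The interval $I_{\rm full}$

On $\{ab\le B\}$ put $\tilde\pi=(1-\varepsilon)q+\varepsilon\pi$ and $\tilde\sigma_y=A_y/\tilde\pi_y$. Elsewhere change nothing. The limiting risk is within $\varepsilon+\mathbb P(ab>B)$ of the endpoint. On changed pairs, all rates lie in $[\kappa,\Lambda B/\varepsilon]$.

Condition on the traits. A pair shows $m\ge1$ records with label $y$ with probability
$$\frac{tA_y}n\Big(\frac{t\sigma_y}n\Big)^{m-1}\frac{e^{-t\sigma_y/n}}{m!}.\tag{7}$$
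Compare the two laws on a changed pair.

- For $m=0$, both probabilities are $1-tA/n+O(n^{-2})$.
- For $m=1$, their ratio is $1+O(1/n)$.
- For $m\ge2$, their ratio is at most $C^m$, and both are at most $(C/n)^m$.

The $\chi^2$-divergence is thus $O(n^{-2})$ per pair. The likelihood ratio of the whole sample has a bounded second moment, which gives contiguity. This holds even if the traits are revealed to the validator.

### D.2 The interval $I_{\rm ref}$

Put $\bar A_y=\mathbb E[A_y\mid\mathcal C\otimes\mathcal C']$ and $\bar A=\sum_y\bar A_y\ge\kappa$. Define
$$\tilde\pi_y=(1-\varepsilon)q_y+\varepsilon\bar A_y/\bar A,\qquad\tilde\sigma_y=\bar A_y/\tilde\pi_y\in[\kappa,\ \bar A/\varepsilon].$$
The limiting risk is within $\varepsilon$ of the endpoint. These kernels depend only on the colours, meaning the $\mathcal C$- and $\mathcal C'$-measurable information about the traits.

**A good event.** View the records as a bipartite multigraph, in which a repeated pair is a cycle of length two. Put $\varrho=\Lambda ab$ and
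$$Z=\frac tn\sum_{\text{all pairs}}(\bar A-A)+\frac tn\sum_{\text{observed pairs}}\Big(A+\frac{\bar A}\varepsilon\Big)+\frac{t^2}{n^2}\sum_{\text{all pairs}}\varrho^2 .$$
For $M\ge1$, let $\mathcal G_M$ be the event that

- $Z\le M$,
- at most $M$ records lie on cycles, and
- every record on a cycle satisfies $\sigma_y\le M\bar A_y$, where $y$ is its label.

We claim that $\sup_n\mathbb P(\mathcal G_M^c)\to0$ as $M\to\infty$ under the population.

By (1), the terms of the first sum in $Z$ are orthogonal. That part therefore has second moment $t^2\mathbb E(\bar A-A)^2$. The other two parts have expectations at most $t^2\mathbb E[A(A+\bar A/\varepsilon)]$ and $t^2\mathbb E\varrho^2$. All three quantities are finite.

The expected number of cycles of length $2m$ is at most $(t\Lambda)^{2m}(\mathbb Ea^2\,\mathbb Eb^2)^m=(t/t_0)^{2m}$. So the expected number of records on cycles is at most $\sum_m2m(t/t_0)^{2m}<\infty$. If we count only records that violate the third condition, this bound is multiplied by
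$$\frac{\mathbb E\big[a^2b^2\sum_y\pi_y\mathbf 1\{\sigma_y>M\bar A_y\}\big]}{\mathbb Ea^2\,\mathbb Eb^2}.$$
This factor tends to zero, because $\bar A_y>0$ almost surely on $\{\pi_y>0\}$. The claim follows from Markov's inequality.

**Comparison of likelihoods.** Under the population, a pair is unobserved with probability at most $\exp(-tA/n+t^2\varrho^2/n^2)$. By (7), it shows $m\ge1$ records with label $y$ with probability at most $(t/n)^mA_y\sigma_y^{m-1}/m!$.

Under the alternative, the first probability is at least $e^{-t\bar A/n}$, by Jensen's inequality. The second is at least $(t\bar A_y/n)^me^{-t\bar A/(\varepsilon n)}/m!$.

Fix a data set $\mathcal R$ and a spanning forest $\mathcal T$ of its multigraph. Every record outside $\mathcal T$ lies on a cycle. Since $A_y\le\sigma_y$, each such record contributes a factor of at most $M$ to the likelihood ratio on $\mathcal G_M$. With the convention $0/0=0$, we obtain
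$$\mathbb P(\mathcal R\mid\text{traits})\,\mathbf 1_{\mathcal G_M}\le e^MM^M\ \widetilde{\mathbb P}(\mathcal R\mid\text{colours})\prod_{(i,j,y)\in\mathcal T}\frac{A_y(x_i,x'_j)}{\bar A_y(x_i,x'_j)} .$$

Given the colours, the traits remain independent. Integrate over the trait of a leaf of $\mathcal T$. By (1), this replaces $A_y$ on its edge by $\bar A_y$. Removing leaves one at a time shows that the product has conditional expectation at most one. Hence every event $\mathcal E$ determined by the records and colours satisfies
$$\mathbb P(\mathcal E)\le\mathbb P(\mathcal G_M^c)+e^MM^M\,\widetilde{\mathbb P}(\mathcal E).$$
The attributes and the model are determined by the colours. Letting $n\to\infty$ and then $M\to\infty$ proves contiguity. ∎

## E Proofs of Corollary 1 and Proposition 1

**Corollary 1.** We first show that $F$ is $\mathcal D\otimes\mathcal D'$-measurable. In case 1 this follows from Lemma 3, since $A_y>0$ exactly where $F=y$.

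In case 2, let $\theta$ be the vector of item-type frequencies. The histogram $(A_y1/d)_y$ of a user is $\mathcal C$-measurable. It depends only on the user's type and is a rational function of $\theta$. If two user types disagree on some item type, their histograms differ when $\theta$ is concentrated on that type. They therefore differ for all $\theta$ outside a null set. For such $\theta$, the function $F$ is $\mathcal C\otimes\Sigma'$-measurable. By (1), $\mathbb E[A_y\mid\mathcal C\otimes\mathcal C']$ is then positive exactly where $F=y$. This proves the measurability claim.

Now choose $l$ and a function $F_l$, constant on the rectangles generated by the first $l$ sets on each side in Appendix B, with $\mathbb E[A;\,F\ne F_l]\le\varepsilon$. For the approximating strata, whp,
$$\sum_{r,r',p}\ \sum_{y\ne F_l(r,r')}\nu_y\le2\varepsilon .$$
This sum does not depend on $h$. In each stratum, the objective values of two feasible vectors differ by at most $\sum_{y\ne F_l(r,r')}\nu_y/\kappa$. Hence $U_k-L\le2\varepsilon/\kappa$ for a suitable $k$, simultaneously for all $h$. The same holds for the loss $1-\ell$, and Lemma 1 completes the proof. ∎

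**Proposition 1.** Let $f_{ij}=x_i\in\{\pm1\}$, with independent signs and $\mathbb P(x_i=y)=\frac12+y\gamma$, where $\gamma=\pm\beta e^{-t}/2$. Run the sampler over times $\zeta\in[0,t]$. Before a user of sign $y$ has a record, use the rates $b_j/(1+2y\gamma e^{\zeta})$. Afterwards use $b_j$. These rates lie in the stated range.

The probability that a user has sign $y$ and is still unseen at time $\zeta$ is $\frac12e^{-\zeta}+y\gamma$, as differentiation confirms. So the time and label of the first record have joint density $\frac12e^{-\zeta}$, whatever $\gamma$ is. The items and all later records also have laws that do not involve $\gamma$. The limiting risk is $\frac12-\gamma$. ∎

## F Limitations

The results are asymptotic, and we prove no rate for the length of $\widehat I$. The constants $C_k$ come from polynomial approximation and can be very large, and the landmark search is exhaustive. The procedure establishes what can be known and is not a practical algorithm.

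We do not determine the limit in every case. For finite variance with $t\ge t_0$, and for infinite-variance populations that are not scale-free, Theorem 1 only places it between $I_{\rm full}$ and $I_{\rm ref}$. This includes the Pareto law with $\alpha=2$. Finally, the floor must be known, the labels must form a finite set, and the rates must be fixed in time.
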